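# Zero-Sum Offsets Make Averaging of Bounded Integers Perfectly Private for All Nodes Exactly Under the Byzantine Agreement Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact average consensus on bounded integer states over a strongly connected digraph with $n\ge3$ nodes, any $t\ge1$ of which may be curious and collude. Many algorithms mask the states with zero-sum offsets, since offsets keep the result exact on every network. We determine when such masking can be *perfectly* private, so that only the sum is revealed. If all nodes require privacy, this is possible if and only if $n\ge3t+1$ and the underlying undirected graph is $(2t+1)$-connected. These are the conditions for Byzantine agreement, although no node misbehaves. Their necessity is not specific to offsets: every anonymous algorithm that is exact on all networks and stops transmitting obeys a conservation law, and therefore needs the same conditions. For sufficiency, we run a Byzantine broadcast protocol backwards with signed probabilities, and convert the result into heavy-tailed integer offsets. This also gives an anonymous algorithm that uses a guess of $n$. It is exact whatever the guess, and it is perfectly private and stops transmitting when the guess is right and the conditions hold. We further obtain the exact condition when only a subset of at least $3t+1$ nodes requires privacy. The constructions have finite expected cost but are not efficient.

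## I. Introduction

In average consensus, nodes compute the mean of their initial states by exchanging messages with their neighbors. When states and messages are quantized, mass summation finds the exact mean in finite time on every strongly connected digraph, after which all transmissions can cease [2]. The nodes need no identifiers and no knowledge of the network.

These exchanges expose the initial states to curious nodes. Differential privacy limits the exposure at the price of accuracy [6]. Offsets that cancel over time [4], [5] or across links [7] preserve accuracy. Rikos, Charalambous, Johansson and Hadjicostis [1] combined integer offsets with mass summation and gave topological conditions under which a state cannot be inferred exactly. Transmission stopping was added in [3]. These guarantees do not prevent curious nodes from gaining statistical information about a state.

Perfect privacy is available through modular arithmetic. Uniform masks modulo a large integer reveal only the sum to any $t$ nodes of a $(t+1)$-connected graph [8], [9]. The modulus must exceed the sum, so correctness now depends on a valid bound on the network size. This leaves a basic question about the approach of [1]: on which networks can privacy be made perfect while exactness remains unconditional? Since there is no uniform distribution on $\mathbb Z$, one might expect that integer offsets always leak. We show that they need not.

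For bounded integer states and $n\ge 3$, our contributions are the following.

- i) We prove that every anonymous algorithm that is exact on all networks conserves a mass on each network where it stops transmitting (Theorem 3).
- ii) We prove that such algorithms, and likewise zero-sum offsets, can give all nodes perfect privacy against $t$ curious nodes on a given digraph exactly when $n\ge3t+1$ and the underlying graph is $(2t+1)$-connected (Theorem 1). The directions of the links are irrelevant.
- iii) When a subset of at least $3t+1$ nodes requires privacy and the remaining nodes cooperate, we prove that the exact condition is that no $2t$ nodes separate two private nodes (Theorem 2).

The positive results use messages of finite but unbounded length. The offsets are generated by nodes that know the digraph. In the anonymous version, a correct guess of $n$ replaces this knowledge, and exactness does not depend on the guess.

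### A. Main ideas and earlier techniques

The conditions in ii) are those for agreement among $t$ traitors in an undirected network [10], [11]. Our necessity proof uses covering networks, which go back to Angluin [13], and the node partitions of Fischer, Lynch and Merritt [12]. The new step extracts a conserved quantity from an arbitrary algorithm. The closest earlier impossibility result is that of Chor, Geréb-Graus and Kushilevitz [14]: terminating protocols cannot privately add arbitrary integers. This is why we bound the states. Our obstruction already appears for states in $\{0,1\}$.

The construction starts from the fact that three random variables without means can have different constant sums under couplings with the same marginals. Our basic gadget adapts the example of Puccetti, Rigo, Wang and Wang [15, Example 2.6]. We compose it by a majority recursion like that of Hirt and Maurer [16], and use it in place of the votes in the oral-messages algorithm [10]. Negative probabilities are removed by a quantitative version of a theorem of Ruzsa and Székely [17]. One-way links are handled by rejection sampling, with one bit per attempt computed by the protocol of [18].

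### B. Organization of the paper

Section II gives the background, and Section III states the problem and the main theorems. Section IV treats necessity. Section V constructs the offsets, and Section VI gives the anonymous algorithm. Section VII contains an example, and Section VIII concludes. Longer proofs are in the appendices.

## II. Notation and Preliminaries

### A. Notation

A *signed law* is an absolutely summable real function on a countable set, with total sum 1. The point mass at $s$ is $\delta_s$, and $*$ denotes convolution. Independent variables with signed laws are described by the product of those laws, and the law of a function of them is its image. Absolute summability justifies all rearrangements. In particular, if an expression depends on one of these variables $X$ only through $g(X)$, and $g(X)$ has law $\delta_0$, then replacing $g(X)$ by $0$ leaves the law of the expression unchanged.

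### B. Graph Theory

A *network* is a finite strongly connected digraph $G=(V,E)$ with $n=|V|\ge2$ and no loops or parallel links. Ignoring directions gives the *underlying graph* $U$. A *flow* $f$ assigns a number of either sign to each link, and

$$\operatorname{div}f(v)=\sum_{e\text{ leaving }v}f_e-\sum_{e\text{ entering }v}f_e .$$

### C. Node Operation

Time is synchronous. Each node numbers its incoming and outgoing links arbitrarily. At each step it may send a finite binary string on each outgoing link, and only the two ends of the link see that string.

Node $v$ has an initial state $y_v\in\{0,\dots,q\}$, where $q\ge1$ is fixed. It also has a flag saying whether it requires privacy, an independent random seed, and an output variable. An *algorithm* is a single program run by all nodes, which have no identifiers.

The *transcript* $\tau_e$ records what is sent on link $e$ at every step. The *history* of an execution is the tuple of all transcripts.

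### D. Quantized Averaging via Mass Summation

We use the algorithm of [2] in the following form. A node with integer value $\tilde y_v$ starts with the mass $(1,\tilde y_v)$ and with a state equal to that mass. Pairs are ordered lexicographically. At each step the node does the following.

1. It merges the masses it holds by adding them.
2. It replaces its state by the maximum of its state, its mass and the states received.
3. It sends its state to all out-neighbors if that state is new.
4. If it holds a mass smaller than its state, it forwards the mass to its next out-neighbor in round-robin order.

A node with state $(z,y)$ outputs $y/z$. Nodes may start at different times, storing messages until they do.

**Lemma 1** ([2]). *On every network, all outputs eventually equal $\frac1n\sum_v\tilde y_v$, and transmissions cease.*

*Proof.* There are at most $n-1$ mergers. Wait until all nodes have started and the last merger has occurred. The largest remaining mass $m$ is the largest that ever existed. It never moves, and every state eventually equals $m$. A smaller mass would then be forwarded forever. By round-robin order and strong connectivity, some mass would reach a holder of $m$ and merge with it, which is impossible. So all masses equal $m$, and their sum is $(n,\sum_v\tilde y_v)$. ∎

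## III. Problem Formulation

Let $V_p\subseteq V$ be the set of *private* nodes, and call the others *neutral*. Fix $t\ge1$. A *coalition* is any set $C$ of at most $t$ nodes. Its members follow the protocol and know the network. Its *view* consists of their initial states, their seeds and the transcripts of their links. Write $y\sim_Cy'$ if the state vectors $y$ and $y'$ have the same sum and agree outside $V_p\setminus C$.

**Definition 1.** A protocol is *$(t,\varepsilon)$-private on $G$* if, for every coalition $C$ and all $y\sim_Cy'$, the laws of the view of $C$ under $y$ and $y'$ are within total variation distance $\varepsilon$. It is *$t$-private* if this holds with $\varepsilon=0$.

For $V_p=V$ and $\varepsilon=0$, this is the notion used in [8].

**Definition 2.** An algorithm is *exact* if, on every network and for all link numberings, flags and initial states, almost surely all outputs eventually equal $\frac1n\sum_vy_v$. It *stops transmitting on $G$* if, for all initial states on $G$, almost surely only finitely many messages are sent.

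**Definition 3.** An *offset scheme on $G$* is a protocol for named nodes that know $G$ and $V_p$. It almost surely ends with a step in which an integer offset $u_e$ is sent on every link $e$. The masked states are

$$\tilde y_v=y_v-\operatorname{div}u(v).\tag{1}$$

When Definition 1 is applied to an offset scheme, the whole vector $\tilde y$ is added to every view.

Equation (1) is the initialization of [1, Algorithm 2], except that the offsets may now be chosen interactively and may depend on the states. It preserves the sum. Because $\tilde y$ is treated as public, any averaging algorithm can follow.

We use two topological conditions.

- **(T1)** Any two private nodes remain connected in $U$ after at most $2t$ other nodes are deleted.
- **(T2)** $|V_p|\ge3t+1$.

**Theorem 1.** *Let $G$ be a network with $n\ge3$ and $V_p=V$. The following are equivalent.*

- *(a) $n\ge3t+1$ and $U$ is $(2t+1)$-connected.*
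- *(b) There is a $t$-private offset scheme on $G$.*
- *(c) Some exact algorithm is $t$-private on $G$ and stops transmitting on $G$.*

**Theorem 2.** *Let $G$ be a network with $|V_p|\ge3t+1$. Then each of (b) and (c) is equivalent to (T1).*

For $V_p=V$, condition (a) is (T1) together with (T2). Both theorems therefore follow from Theorems 4, 5 and 6 below.

## IV. Limits of Exact Privacy-Preserving Algorithms

### A. Every Exact Algorithm Conserves a Mass

Say that an algorithm has *countably many histories on $G$* if, for each $y$, the history almost surely lies in some countable set. This holds if the algorithm stops transmitting. It also holds if the only randomness consists of finitely many integers per node, as in both algorithms of [1].

**Theorem 3.** *Let an exact algorithm have countably many histories on $G$, and fix a sum $S$. Then there are rational-valued functions $\varphi_e$ such that, for every $y$ with sum $S$, the flow $f_e=\varphi_e(\tau_e)$ almost surely satisfies*

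$$\operatorname{div}f(v)=y_v-S/n\qquad\text{for all }v\in V.\tag{2}$$

*Proof.* See Appendix A. ∎

However the messages are encoded, the two ends of a link can therefore read off an amount of mass that crossed it.

*Remark 1.* The proof uses exactness only on networks assembled from copies of the nodes of $G$. The theorem thus remains true if nodes receive advice, such as names or a map of $G$, provided exactness does not rely on the advice being correct.

### B. Topological Conditions for Privacy Preservation

**Theorem 4.** *Consider an offset scheme on $G$, or an exact algorithm with countably many histories on $G$, that is $(t,\varepsilon)$-private on $G$. Suppose that (T1) fails, or that $V_p=V$ and $3\le n\le3t$. Then, for some $y\in\{0,1\}^V$, every history has probability at most $3\varepsilon$. In particular, $\varepsilon>0$.*

*Proof.* Let $\mathbf 1_v$ be the state vector that is 1 at $v$ and 0 elsewhere. For these vectors we have a flow $f$ satisfying (2) with $S=1$, such that a coalition can compute $f_e$ on each of its links. For an exact algorithm this is Theorem 3. For an offset scheme, add to $u$ the flow on a fixed spanning tree whose divergence is $\tilde y_v-1/n$. That flow is a function of the public vector $\tilde y$.

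Let $F(A,B)$ be the net flow from a node set $A$ to a disjoint set $B$, and let $y(A)=\sum_{v\in A}y_v$. Call two laws *close* if their distance is at most $\varepsilon$.

*Case 1: (T1) fails.* Choose disjoint coalitions $C_1,C_2$ whose union separates private nodes $v$ and $w$. Let $A$ be the component of $v$ in $U-(C_1\cup C_2)$, and put $W=F(A,C_1)$. Summing (2) over $A$ gives

$$F(A,C_2)=y(A)-|A|/n-W.$$

Coalition $C_1$ sees $W$, so the laws of $W$ under $\mathbf 1_v$ and $\mathbf 1_w$ are close. Coalition $C_2$ sees $F(A,C_2)$, so the law of $W-1$ under $\mathbf 1_v$ is close to that of $W$ under $\mathbf 1_w$. Under $\mathbf 1_v$, the laws of $W$ and $W+1$ are therefore within $2\varepsilon$.

*Case 2: $V_p=V$ and $3\le n\le3t$.* Partition $V$ into nonempty coalitions $A_1,A_2,A_3$, and pick $a_i\in A_i$. Let $L_i$ be the law of $W=F(A_1,A_2)$ under $\mathbf 1_{a_i}$. Both $A_2$ and $A_1$ see $W$, so $L_1$ and $L_2$ are each close to $L_3$. Coalition $A_3$ sees

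$$F(A_2,A_3)=W+y(A_2)-|A_2|/n,$$

so $L_1$ is close to $L_2$ shifted by 1. Under $\mathbf 1_{a_2}$, the laws of $W$ and $W+1$ are therefore within $3\varepsilon$.

In both cases, under the indicated state vector and for every $x$,

$$\Pr[W=x]\le\Pr[W\le x]-\Pr[W+1\le x]\le3\varepsilon .$$

The history determines $W$, which proves the bound. Since some history has positive probability, $\varepsilon>0$. ∎

*Remark 2.* If $V_p=V$ and $n\ge3$, then some offset of a $t$-private scheme satisfies $\mathbb E|u_e|=\infty$. Indeed, for a link $e$ between $v$ and $w$, the law of $u_e$ is the same under all $\mathbf 1_x$ with $x\ne v$, and also under all $\mathbf 1_x$ with $x\ne w$. As a third node exists, this law does not depend on $x$. Neither does the law of $\tilde y$. If all means were finite, taking expectations in (1) would show that $y_v$ does not depend on $x$, which is false. Light-tailed offsets thus never give perfect privacy.

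## V. Perfectly Private Zero-Sum Offset Strategy

### A. Signed Selectors

Define a signed law on integer triples with sum 1 by

$$M=\sum_{j\ge0}2^{-j-1}\Big[\delta_{(1-2^j,\,2^j,\,0)}+\delta_{(1-2^j,\,0,\,2^j)}-\delta_{(1-2^{j+1},\,2^j,\,2^j)}\Big].\tag{3}$$

*Each of its three marginals is $\delta_0$.* For the second and third coordinates, this holds within each bracket. For the first, the sum $\sum_j\big(2^{-j}\delta_{1-2^j}-2^{-j-1}\delta_{1-2^{j+1}}\big)$ telescopes to $\delta_0$. So $M$ splits one unit into three parts, each of which looks like zero.

Call a signed law *polynomial* if it is the image of finitely many independent copies of $M$ under a polynomial map with integer coefficients.

**Lemma 2.** *Let $\mathcal B$ be a nonempty family of subsets of a finite set $I$, with $B\cup B'\ne I$ for all $B,B'\in\mathcal B$. Then there is a polynomial signed law on $\{k\in\mathbb Z^I:\sum_ik_i=1\}$ whose marginal on each $B\in\mathcal B$ is $\delta_0$.*

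We call such a law a *selector* for $\mathcal B$.

*Proof.* If $|\mathcal B|\le2$, take the unit vector at an index outside $\bigcup\mathcal B$. Otherwise choose distinct $B_1,B_2,B_3\in\mathcal B$. By induction, let $K^{(i)}$ follow a selector for $\mathcal B\setminus\{B_i\}$, and let $m$ follow $M$, all independently. Take the law of $\sum_im_iK^{(i)}$. On any $B\in\mathcal B$, at least two of the restrictions $K^{(i)}|_B$ have law $\delta_0$ and can be replaced by zero. What remains is $m_iK^{(i)}|_B$ for a single $i$, and $m_i$ has law $\delta_0$. ∎

To handle one-way links, we will need random integers with short descriptions. For $k\in\mathbb Z$, let

$$\operatorname{len}(k)=\min\Big\{\sum_i(j_i+1):\ k=\sum_i\pm2^{j_i},\ j_i\ge0\Big\},$$

so that $\operatorname{len}(0)=0$. This function is subadditive, and $\log_2|k|\le\operatorname{len}(k)\le(1+\log_2|k|)^2$ for $k\neq0$. Summing over all finite multisets of signed powers of two gives, for every $\eta>0$,

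$$Z_\eta:=\sum_{k\in\mathbb Z}e^{-\eta\operatorname{len}(k)}\le\prod_{j\ge0}\big(1-e^{-\eta(j+1)}\big)^{-2}<\infty.\tag{4}$$

For a vector $s$, put $\operatorname{len}(s)=\sum_i\operatorname{len}(s_i)$. Define $\|\sigma\|_\lambda=\sum_s|\sigma(s)|e^{\lambda\operatorname{len}(s)}$, and call $\sigma$ *tame* if this is finite for some $\lambda>0$. Subadditivity gives $\|\sigma*\sigma'\|_\lambda\le\|\sigma\|_\lambda\|\sigma'\|_\lambda$.

**Lemma 3.** *Let $\sigma$ be a polynomial signed law on integer vectors with sum 1. Then there is a tame probability law $\nu$ on integer vectors with sum 0 such that $\nu*\sigma$ is also a tame probability law.*

*Proof.* See Appendix B. ∎

### B. Initialization for the Privacy-Preserving Strategy

Assume (T1) and (T2). We build a finite rooted tree of *accounts*, each owned by a node. Certain accounts are *main accounts* and have a level in $\{0,\dots,t\}$. The root is a main account of level 0, owned by a fixed private node $r_0$.

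Let $a$ be a main account of level $\ell$. Let $r_0,\dots,r_\ell$ be the owners of the main accounts from the root to $a$.

- If $\ell<t$, take all simple paths in $U$ from $r_\ell$ to a private node outside $\{r_0,\dots,r_\ell\}$.
- If $\ell=t$, take all simple paths in $U$ from $r_t$ to a private node.

For each path $(r_\ell,w_1,\dots,w_h)$, attach below $a$ a separate chain of accounts owned by $w_1,\dots,w_h$. The last account of the chain is a main account of level $\ell+1$ if $\ell<t$, and a *leaf* if $\ell=t$. For the path of length zero at level $t$, attach one leaf owned by $r_t$.

Each private node $v$ will split its state into integer *shares*, placed on the set $L_v$ of its leaves. The *amount* $g_b$ of a non-root account $b$ is the sum of the shares at or below $b$. This amount is to pass from the owner of $b$ to the owner of its parent. It is *visible* to a coalition that contains either owner.

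For a main account $a$ and a private node $v$, we define a polynomial signed law $\sigma_{a,v}$ on share vectors that have sum 1 and are supported on the leaves of $v$ below $a$. Within a given set of paths, let $B_C$ denote those that meet $C$.

1. *Level $t$.* Consider the paths from $r_t$ to $v$, and the sets $B_C$ for coalitions containing neither $r_t$ nor $v$. By (T1), no two of these sets cover all the paths. Let $\sigma_{a,v}$ be a selector for this family.

2. *Level $\ell<t$.* Consider all paths attached to $a$, and the sets $B_C$ for coalitions not containing $r_\ell$. Given two such coalitions $C,C'$, condition (T2) supplies a private node outside $C\cup C'\cup\{r_0,\dots,r_\ell\}$. By (T1), some path to that node avoids $C\cup C'$. So a selector exists, and we fix one *that does not depend on $v$*. Let $K$ follow it, and let $a_i$ be the main account ending path $i$. Define $\sigma_{a,v}$ as the law of

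$$\sum_iK_iY_i,\qquad Y_i\text{ having law }\sigma_{a_i,v},\tag{5}$$

where all variables are independent.

Let $\sigma_v$ be the law obtained at the root, and let $\nu_v$ be given by Lemma 3. For $0\le k\le q$, put

$$Q_{v,k}=(\nu_v*\sigma_v)^{*k}*\nu_v^{*(q-k)}=\nu_v^{*q}*\sigma_v^{*k}.\tag{6}$$

This is a tame *probability* law on vectors in $\mathbb Z^{L_v}$ with sum $k$. Let $P_y$ be the law of the amounts when each private node $v$ independently draws its shares from $Q_{v,y_v}$.

**Proposition 1.** *Assume (T1) and (T2). If $C$ is a coalition and $y\sim_Cy'$, then the amounts visible to $C$ have the same joint law under $P_y$ and $P_{y'}$.*

*Proof.* See Appendix C. ∎

Read from the root downwards, the tree is the message pattern of a Byzantine broadcast, with selectors in place of majority votes. Agreement among the loyal nodes becomes the statement that a unit of mass looks the same to $C$, whichever private node outside $C$ it comes from.

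### C. Algorithm Description

If all links are bidirectional, the nodes can draw their shares and pass the amounts towards the root. In a general digraph, an amount may have to travel against a link. It cannot simply be encrypted and routed around, because the ciphertext would reveal information about its size. Instead, the sender on the link *guesses* the amount, and the nodes privately test all guesses.

Let $d(b)$ be the depth of account $b$, and let $D$ be the largest depth. Choose $\lambda>0$ with $R:=\max_{v,k}\|Q_{v,k}\|_\lambda<\infty$. Put $\eta=\lambda/D$ and $\rho(k)=e^{-\eta\operatorname{len}(k)}$. For an arbitrary integer vector $g=(g_b)$, define

$$w_a=\mathbb 1\Big[g_a=\sum_{b}g_b\Big]\left(\frac{\prod_b\rho(g_b)}{\rho(g_a)}\right)^{d(a)}\tag{7}$$

for each account $a$ other than the root and the leaves, where $b$ ranges over the children of $a$. For each private node $v$, define

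$$w_v=\frac1R\,Q_{v,y_v}\big((g_b)_{b\in L_v}\big)\prod_{b\in L_v}\rho(g_b)^{-d(b)}.\tag{8}$$

Subadditivity of $\operatorname{len}$ gives $w_a\le1$, and the choice of $R$ and $\eta$ gives $w_v\le1$.

---

**Algorithm 1: Perfectly Private Zero-Sum Offsets**

**Input:** A network satisfying (T1) and (T2), known to its named nodes, and states $y_v\in\{0,\dots,q\}$.

**Initialization:** Build the tree. Assign each non-root account to a link joining its owner and its parent's owner, unless these are the same node.

**Iteration:** Repeat the following attempt, with fresh randomness, until every node accepts.

1. For each non-root account $b$, the sender on its link draws $g_b$ with probability $\rho(g_b)/Z_\eta$ and transmits it. If $b$ has no link, its owner draws $g_b$.
2. Each node accepts with probability equal to the product of the weights (7) of its accounts and, if it is private, the weight (8).
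3. Neutral nodes flood their verdicts. If one of them rejects, the attempt fails.
4. Otherwise, the private nodes compute the AND of their verdicts privately, as described in Appendix D, and flood the result.

**Output:** The offset $u_e$ is the sum of $\pm g_b$ over the accounts $b$ assigned to $e$. The sign is $+$ exactly when $e$ leaves the owner of $b$. All offsets are sent in the same step.

---

### D. Convergence and Privacy Analysis

**Theorem 5.** *Under (T1) and (T2), Algorithm 1 is a $t$-private offset scheme. Its running time and its number of transmitted bits have finite expectations.*

*Proof.* See Appendix D. ∎

## VI. Anonymous Privacy-Preserving Strategy

### A. Algorithm Description

We now replace names and knowledge of $G$ by a common guess $N\ge2$ of the network size. The nodes draw random labels until they see $N$ distinct ones. Meanwhile they run the modular masking of [8], [9], which supplies the answer if the guess is too large.

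---

**Algorithm 2: Exact Quantized Average Consensus with Perfect Privacy**

**Input:** Parameters $N,t,q$, and each node's state and flag.

**Iteration:** Time is divided into epochs of $N+1$ steps. Until it *quits*, each node does the following in every epoch.

1. It draws a uniform label from $\{0,\dots,N\}$. On each outgoing link it sends the label, the number of the link, and an independent uniform pad modulo $Nq+1$.
2. It computes its *residue*, which is $y_v$ plus the pads received minus the pads sent, modulo $Nq+1$. Its *record* contains its label, flag and residue, and the label and link number received on each incoming link. Records are flooded for $N$ steps.
3. Let $h$ be the number of distinct labels of the authors of its collected records, including its own. If $h=N+1$, it quits. Otherwise, if $h$ is larger than in all earlier epochs, it adds the residues modulo $Nq+1$ and outputs the result divided by $h$.
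4. The first time that $h=N$, it checks whether the records describe an $N$-node network satisfying (T1) and (T2). If so, it starts Algorithm 1 with the labels as names, alongside the later epochs. If not, it quits.

**Quitting:** A node also quits when Algorithm 1 ends, when a message of Algorithm 1 is missing or ill-formed, or when an offset arrives. On quitting, it sends one specially tagged offset on each outgoing link. These are the offsets of Algorithm 1 if that algorithm has just ended, and zero otherwise.

**Output:** Once a node has quit and received an offset on every incoming link, it starts mass summation with the value (1).

---

### B. Convergence and Privacy Analysis

**Theorem 6.** *Algorithm 2 is exact for every $N\ge2$. It stops transmitting on every network with at least $N$ nodes. On every network with exactly $N$ nodes that satisfies (T1) and (T2), it is $t$-private and has finite expected time and communication.*

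*Proof.* See Appendix E. ∎

## VII. Illustrative Example

The smallest feasible case is the complete digraph on four private nodes, with $t=q=1$. Here the coupling of [15] can be used directly.

Each of nodes 1, 2 and 3 draws $J$ with $\Pr[J=j]=2^{-j-1}$ for $j\ge0$. If its state is 0, it forms the shares $(2^J,2^J,-2^{J+1})$. If its state is 1, it forms

$$(2^{J+1},1,-2^{J+1})\quad\text{or}\quad(1,2^{J+1},-2^{J+1}),$$

with equal probability. It passes the $i$th share to node $i$. Each of the three nodes then passes the total of the shares it holds to node 4, so that $\tilde y=(0,0,0,\sum_vy_v)$.

Each single share has the same law for both states. Hence the shares received by any one of nodes 1, 2 and 3 carry no information. Node 4 sees the sum of three independent share vectors, whose law depends only on $y_1+y_2+y_3$. The scheme is therefore 1-private, and it takes two steps.

Now delete both links between one pair of nodes. The graph is still 2-connected, so modular masking remains private if the size is known. By Theorem 1, however, no offset scheme is 1-private on it, and neither is any exact algorithm that stops transmitting.

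## VIII. Conclusions and Future Directions

We determined the networks on which all nodes can average bounded integers with perfect privacy, transmission stopping, and exactness that does not rely on global information. Compared with modular masking, the required connectivity rises from $t+1$ to $2t+1$, and more than $3t$ nodes are needed. Whenever the task is feasible, integer zero-sum offsets suffice.

Three questions remain open. First, our tree can be exponentially large and the acceptance probability very small, and we do not know whether polynomial cost is possible. Second, Algorithm 2 keeps transmitting when the guess is too large and has no privacy guarantee when it is too small. We do not know whether a single anonymous algorithm can serve all feasible networks without a guess. Third, we have not settled the case of at most $3t$ private nodes assisted by neutral nodes.

## Appendix A: Proof of Theorem 3

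Put $\mu=S/n$. A *tile* $T$ consists of a node $v$ of $G$, a state $y_T$, and transcripts on all links of $v$. We require that these occur together in a history of positive probability, for some state vector with sum $S$.

Let $\Omega_T$ be the set of seeds for which $v$, given $y_T$ and the incoming transcripts of $T$, produces the outgoing transcripts of $T$. By induction on time, on any network a prescribed history occurs exactly when each seed lies in its corresponding set. The probability of the history is thus the product of the probabilities of these sets. It follows that $\Omega_T$ has positive probability. By exactness on $G$, for almost every seed in $\Omega_T$, a node with the state and incoming transcripts of $T$ eventually outputs $\mu$.

Consider the rational vector space with a basis element $[e,\tau]$ for each link $e$ and each transcript $\tau$ that occurs on $e$ in a tile. For a tile at $v$, define

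$$\partial T=\sum_{e\text{ leaving }v}[e,\tau_e]-\sum_{e\text{ entering }v}[e,\tau_e].$$

We claim that, for finite rational combinations of tiles,

$$\sum_Tc_T\,\partial T=0\quad\Longrightarrow\quad\sum_Tc_T(y_T-\mu)=0.\tag{9}$$

*Nonnegative integer coefficients.* Create $c_T$ nodes for each tile $T$, with its state and with the flag and link numbering of its node. Fix a link $e$ from $v$ to $w$ and a transcript $\tau$. By the hypothesis of (9), equally many copies of $v$ and of $w$ carry $\tau$ on $e$. Match them, and join each matched pair by a copy of $e$.

The resulting finite digraph has no loops or parallel links. Each link of $G$ lies on a directed cycle, and the copies of the links of that cycle form disjoint directed cycles. Hence every new link lies on a directed cycle, and each weak component of the new digraph is a network.

Run the algorithm on one component. With positive probability, every seed lies in the set $\Omega_T$ of its tile. On this event every node has the transcripts of its tile, so almost surely all outputs are eventually $\mu$. By exactness, the average state in the component is $\mu$. Summing over the components proves (9).

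*General coefficients.* Clear denominators. Every tile is one of the $n$ tiles of some history on $G$, and for the sum of those $n$ tiles both expressions in (9) vanish. Adding enough such sums makes all coefficients nonnegative without changing either expression. This proves (9) in general.

By (9), the assignment $\partial T\mapsto y_T-\mu$ defines a linear functional on the span of the vectors $\partial T$. Extend it to the whole space, and let $\varphi_e(\tau)$ be its value at $[e,\tau]$. Since there are countably many histories, almost surely the history has positive probability and so consists of tiles. Then (2) holds. ∎

## Appendix B: Proof of Lemma 3

*The law $\sigma$ is tame.* Suppose it is built from $p$ copies of $M$. An outcome of copy $i$ is specified by an index $j_i$ and one of the three terms in (3), and has absolute weight $2^{-j_i-1}$. Expand the fixed polynomial map. Each coordinate becomes a sum of a bounded number of signed powers of two, with exponents at most a constant times $\sum_i(j_i+1)$. So $\operatorname{len}(s)\le B+B\sum_i(j_i+1)$ for some constant $B$. If $\lambda B<\ln2$, then

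$$\|\sigma\|_\lambda\le e^{\lambda B}\Big(3\sum_{j\ge0}2^{-j-1}e^{\lambda B(j+1)}\Big)^p<\infty .$$

*Removing the signs.* Translate $\sigma$ so that it lives on the lattice $\Lambda$ of vectors with sum 0. This affects neither tameness nor the nonnegativity of a convolution. Write $\sigma=\sigma_0+\sigma_1$, where $\sigma_0$ has finite support and $\|\sigma_1\|_\lambda\le1/8$. Then $\sum_z\sigma_0(z)\ge7/8$.

Let $\nu_0(s)=e^{-\beta\|s\|_1}$ on $\Lambda$. For small enough $\beta>0$ and all $s\in\Lambda$,

$$(\sigma_0*\nu_0)(s)\ge\nu_0(s)\Big[\tfrac78-\sum_z|\sigma_0(z)|\big(e^{\beta\|z\|_1}-1\big)\Big]\ge\tfrac12\nu_0(s).$$

The bound $\operatorname{len}(k)\le(1+\log_2|k|)^2$ gives $\|\nu_0\|_\lambda<\infty$.

Next, let $\nu_1=\sum_{k\ge0}(2|\sigma_1|)^{*k}$. Then $\|\nu_1\|_\lambda\le4/3$, and $|\sigma_1|*\nu_1\le\frac12\nu_1$ pointwise. Consequently,

$$\sigma*\nu_0*\nu_1\ \ge\ \tfrac12\,\nu_0*\nu_1-\nu_0*|\sigma_1|*\nu_1\ \ge\ 0.$$

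Take $\nu$ to be $\nu_0*\nu_1$, normalized to have sum 1. Both $\nu$ and $\nu*\sigma$ are tame by submultiplicativity. ∎

## Appendix C: Proof of Proposition 1

Fix $C$. For a main account $a$, let $\pi_a$ be the linear map from share vectors to the visible amounts of the accounts strictly below $a$. Write $\pi_a\sigma$ for the image of a signed law $\sigma$. Let $a$ have level $\ell$ and owner sequence $r_0,\dots,r_\ell$. We prove two statements for $v\in V_p\setminus C$, by downward induction on $\ell$.

- *Validity.* If $r_\ell\notin C$, then $\pi_a\sigma_{a,v}=\delta_0$.
- *Agreement.* If $r_0,\dots,r_{\ell-1}\in C$, then $\pi_a\sigma_{a,v}$ does not depend on $v$.

*Level $t$.* Every amount along a chain equals the share on its leaf, and only paths in $B_C$ carry visible amounts. If $r_t\notin C$, the selector has marginal $\delta_0$ on $B_C$, which gives validity. If the $t$ distinct nodes $r_0,\dots,r_{t-1}$ lie in $C$, then $r_t\notin C$. Agreement then follows from validity.

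*Level $\ell<t$.* Each $Y_i$ in (5) has sum 1. So the visible amounts below $a$ consist, for each path $i$, of the value $K_i$ on the visible accounts of its chain and of the vector $K_i\,\pi_{a_i}(Y_i)$.

Suppose $r_\ell\notin C$. If $i\notin B_C$, then chain $i$ has no visible account, and the owner of $a_i$ is outside $C$. By induction, $\pi_{a_i}(Y_i)$ has law $\delta_0$, and we replace it by zero. The remaining expression depends on $K$ only through $K|_{B_C}$, and it vanishes when $K|_{B_C}=0$. Since $K|_{B_C}$ has law $\delta_0$, validity follows. Agreement follows too in this case.

Suppose instead that $r_0,\dots,r_\ell\in C$. By induction, no law $\pi_{a_i}\sigma_{a_i,v}$ depends on $v$. The law of $K$ does not depend on $v$ either, so agreement holds.

*Conclusion.* At the root, the hypothesis of agreement is empty. Let $\pi$ be the map at the root. There is then a single signed law $\gamma$ with $\pi\sigma_v=\gamma$ for all $v\in V_p\setminus C$. By linearity of $\pi$ and (6), the law of the visible amounts under $P_y$ is the convolution of

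- the laws $\pi Q_{v,y_v}$ for $v\in V_p\cap C$,
- the laws $(\pi\nu_v)^{*q}$ for $v\in V_p\setminus C$, and
- $\gamma^{*k}$, where $k=\sum_{v\in V_p\setminus C}y_v$.

Every factor is the same for $y$ and $y'$. ∎

## Appendix D: Proof of Theorem 5

*1) The accepted amounts have law $P_y$.* Multiply all the weights (7) and (8). A non-root account $b$ contributes $\rho(g_b)^{-d(b)}$ through its own weight, or through (8) if it is a leaf. It contributes $\rho(g_b)^{d(b)-1}$ through its parent; for children of the root this factor is 1. The product $\rho(g_b)^{-1}$ cancels the factor $\rho(g_b)$ in the probability of the guess. If there are $m$ non-root accounts, then

$$\Pr[\text{the guesses are }g\text{ and all nodes accept}]=c\,P_y(g),\qquad c=Z_\eta^{-m}R^{-|V_p|}.\tag{10}$$

By (4), $c>0$, and $c$ does not depend on $y$.

At each intermediate account of an accepted attempt, inflow equals outflow, and the shares of each private node sum to its state. Hence $\tilde y_{r_0}=\sum_{v\in V_p}y_v$, every other private node has $\tilde y_v=0$, and every neutral node has $\tilde y_v=y_v$. In particular, $\tilde y$ is the same for $y$ and $y'$ whenever $y\sim_Cy'$.

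*2) Computing the AND.* We use the following theorem of [18]. Suppose more than $2t$ parties are joined pairwise by private channels. Then they can compute any function of their input bits without error, using a fixed schedule of messages from a finite field. The law of the view of any $t$ or fewer parties who follow the protocol depends only on their inputs and the function value.

The parties are the private nodes, and we simulate the channels. To send a field element $z$ from $v$ to $w$, every link carries a fresh uniform field element, forming a flow $p$. Every node $x\ne v,w$ floods $\operatorname{div}p(x)$, and $v$ floods $\operatorname{div}p(v)+z$. Node $w$ adds $\operatorname{div}p(w)$ to the announced values and obtains $z$.

If $v,w\notin C$, then (T1) gives a path from $v$ to $w$ in $U-C$. Adding a flow of value $z$ along this path is a bijection on the flows $p$. It turns an exchange of $z$ into an exchange of 0, with the same announcements and the same values on the links of $C$. So the law of what $C$ sees does not depend on $z$. If $C$ contains $v$ or $w$, then $z$ is already part of its view in the protocol of [18], and the exchange can be generated from $z$ and fresh randomness.

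Thus the view of $C$ in Step 4 can be generated from the verdicts of its members and the AND.

*3) Privacy of one attempt.* Implement Step 2 by comparing the acceptance probability with a uniform variable on $[0,1]$. Let $\alpha=1$ if all nodes accept, and $\alpha=0$ otherwise. Let $\omega$ consist of the states and uniform variables of $C$, the guesses visible to $C$, and the verdicts of the neutral nodes. The verdicts of the members of $C$ are functions of $\omega$. Whenever Step 4 is run, its result is $\alpha$. By part 2, it suffices to show that $(\omega,\alpha)$ has the same law for $y\sim_Cy'$.

The guesses and the neutral verdicts do not involve the states. So $\omega$ has the same law under $y$ and $y'$.

On the event $\alpha=1$, all neutral verdicts are positive. By (10) and Proposition 1, the visible guesses have the same subprobability law on this event under $y$ and $y'$. Given $g$ and $\alpha=1$, the variables of the members of $C$ are independent, each uniform between zero and that member's acceptance probability. That probability depends only on visible guesses and the member's own state. So the law of $\omega$ restricted to $\{\alpha=1\}$ is the same under $y$ and $y'$. By subtraction, so is its law restricted to $\{\alpha=0\}$.

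*4) Conclusion.* Attempts are independent and identically distributed, and they end at the first $\alpha=1$. The offsets on the links of $C$ are functions of the last visible guesses. With the formula for $\tilde y$ in part 1, this proves $t$-privacy.

The expected number of attempts is $1/c$. Each flood is given $n$ steps, so an attempt has bounded duration. Its expected number of bits is finite, because $\log_2|k|\le\operatorname{len}(k)$ and (4) also holds for $\eta/2$. The final offsets are sums of a bounded number of transmitted guesses. Hence the expected time and communication are finite. ∎

## Appendix E: Proof of Theorem 6

If one node quits, then all nodes eventually quit, by strong connectivity. Each link then carries exactly one offset, so $\sum_v\tilde y_v=\sum_vy_v$. By Lemma 1, the outputs become exact and transmissions cease, whatever happened earlier. We distinguish three cases.

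*Case $n>N$.* Fix a node. At least $N$ other nodes reach it by directed paths of length at most $N$. In any epoch that starts before anyone has quit, these $N+1$ nodes draw distinct labels with probability at least $(N+1)^{-(N+1)}$. If they do, some node quits by the end of that epoch. So almost surely some node quits.

*Case $n<N$.* Always $h\le n$, so nobody quits or starts Algorithm 1. Every node receives all records in each epoch. Almost surely there is a first epoch with distinct labels. In that epoch $h=n$, and the residues sum to $\sum_vy_v$ modulo $Nq+1$. Since $0\le\sum_vy_v\le Nq$, every output becomes the exact average. It is never changed again.

*Case $n=N$.* All nodes hold the same records in each epoch, and $h=N$ exactly when the labels are distinct. This first happens after a geometrically distributed number of epochs. All nodes then know the true network, with its flags and link numbers. They either quit together or run Algorithm 1 together, which ends almost surely by Theorem 5.

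This proves exactness and the claim about stopping.

Now let $n=N$, assume (T1) and (T2), and let $y\sim_Cy'$. Condition on all labels, whose law does not depend on the states. By (T1), the set $V_p\setminus C$ lies in one component of $U-C$. So there is an integer flow $f$, supported on links avoiding $C$, with $\operatorname{div}f=y'-y$. Adding $f$ to the pads of an epoch is a bijection. It turns an epoch with states $y$ into an epoch with states $y'$ that has the same records and the same pads on the links of $C$. Thus the view of each epoch has the same law under $y$ and $y'$.

Given the labels, the pads of different epochs and the randomness of Algorithm 1 are independent. By Theorem 5, the view of Algorithm 1, including its duration and $\tilde y$, has the same law under $y$ and $y'$. All nodes start mass summation simultaneously, and its messages are determined by $\tilde y$. This proves $t$-privacy.

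Finally, $\tilde y$ takes only finitely many values, so mass summation has bounded cost on $G$. Each epoch has bounded cost, and the number of epochs has finite expectation. With Theorem 5, the total expected time and communication are finite. ∎
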